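# THE LEMKE COMPLEMENTARITY ALGORITHM IN THE PRESENCE OF SECONDARY RAYS

Claude

*Autonomous unpublished manuscript*

Evers gave a condition under which Lemke's algorithm solves a linear complementarity problem with right-hand side $c$ and matrix $M+N$, where $M$ is symmetric positive semi-definite and $N$ is co-positive. We show that co-positivity is needed only on the vectors $z\ge 0$ with $\langle c,z\rangle>0$. We also determine all pairs $(N,c)$ for which the algorithm succeeds for every such $M$ and every positive auxiliary vector. These results rest on a finite criterion for arbitrary square matrices. It is necessary and sufficient for the algorithm to succeed, with every positive auxiliary vector, on a problem and on all its extensions by positive rows and columns. We apply the results to co-positive problems and to multi-period programs.

*Key words*: Linear Complementarity, Lemke's Algorithm, Secondary Rays, Multi-period Programs.

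## 1. Introduction

Given an $n\times n$-matrix $A$ and an $n$-vector $c$, the linear complementarity problem $(A,c)$ asks for $z,w$ with

$$Az-w=c,\qquad z,w\ge 0,\quad \langle z,w\rangle=0. \tag{1}$$

Lemke's algorithm [11] fixes an auxiliary vector $h>0$ and works with the solutions of

$$Az+\theta h-w=c,\qquad z,w,\theta\ge 0,\quad \langle z,w\rangle=0, \tag{2}$$

which we call *ac-solutions*. It descends the initial ray, on which $z=0$, and continues by complementary pivoting. We assume that ties are broken by a rule that prevents cycling, such as the lexicographic rule, and we make no non-degeneracy assumption. There are two outcomes:

(a) the algorithm reaches $\theta=0$ and stops, in which case we say that it *solves* $(A,c)$;

(b) it stops on a *secondary ray*, that is, a half-line of ac-solutions on which $\theta>0$ and $z$ is unbounded.

Evers [8] excluded secondary rays when $A=M+N$, with $M$ symmetric positive semi-definite and $N$ co-positive ($\langle z,Nz\rangle\ge0$ for $z\ge0$), provided that the system

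$$Mx-N'y\ge c,\qquad y\ge 0 \tag{3}$$

is solvable. Jones [10] unified this with the co-positive-plus case. The standard general form is the theorem in Cottle, Pang and Stone [4, Theorems 3.8.6 and 4.4.13]. Call $u$ a *homogeneous solution* of $A$ if $u\ge0$, $Au\ge0$ and $\langle u,Au\rangle=0$. That theorem says that the algorithm solves $(A,c)$ if

$$A\text{ is co-positive, and }\langle c,u\rangle\le0\text{ for every homogeneous solution }u. \tag{4}$$

For feasible problems with other semi-monotone matrices there are results of Eaves [5] and of Aganagić and Cottle [3]; Adler and Verma [1, 2] give unified accounts. These results work by showing that a secondary ray contradicts the hypotheses.

The algorithm may succeed although secondary rays exist, because a ray may lie in a region that the path cannot enter, or may have the wrong orientation. Our main theorem combines these two observations. Its harder half is a converse: if for some $h$ a ray passes both tests, in the sense made precise below, then the algorithm fails on some extension of the problem by positive rows and columns. Such extensions preserve co-positivity and create no new homogeneous solutions. They therefore preserve (4), and the theorem identifies the weakest condition for success with every $h>0$ that has this inheritance property.

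From the main theorem we obtain an exact form of Evers' result for sums $M+N$. Both theorems cover problems that have a secondary ray for every $h>0$, and the main theorem does so even among co-positive matrices. The necessity statements concern the families of problems named in the theorems. They do not characterize success on one problem alone (see Example 3.2).

## 2. The main theorem

We write $e$ for a vector of ones and $|\cdot|$ for the Euclidean norm. Maxima and minima of vectors are taken componentwise, and $\xi^\pm:=\max(\pm\xi,0)$. For $\alpha\subseteq\{1,\dots,n\}$, let $A_\alpha$ be the principal submatrix and $\operatorname{adj}A_\alpha$ its adjugate. By convention $\det A_\emptyset=1$, and the adjugate of a $1\times1$-matrix is $1$. Define the convex sets

$$P_\alpha:=\{z\ge0\mid z_j=0\text{ for }j\notin\alpha,\ (Az)_i<c_i\text{ for }i\in\alpha\}.$$

We call $\alpha$ *accessible* if there is a chain $\emptyset=\alpha_0,\dots,\alpha_m=\alpha$ with $P_{\alpha_{l-1}}\cap P_{\alpha_l}\neq\emptyset$ for $l=1,\dots,m$. We call a non-empty $\alpha$ an *exit* if one of the following holds:

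(E1) $\det A_\alpha<0$, and $A_\alpha v<0$ for some $v\ge0$;

(E2) $\det A_\alpha=0$, and the vector $u$ that equals $(\operatorname{adj}A_\alpha)c_\alpha$ on $\alpha$ and vanishes elsewhere satisfies $u\ge0$, $u\ne0$, $Au\ge0$.

A *positive extension* of $(A,c)$ is a problem with data

$$\begin{pmatrix}A&B\\ C&D\end{pmatrix},\qquad \begin{pmatrix}c\\ d\end{pmatrix},$$

where all entries of $B,C,D$ are positive and $d$ is arbitrary. We count $(A,c)$ itself as a positive extension.

**Theorem 2.0.** *Let $A$ be any $n\times n$-matrix and let $c\in\mathbf R^n$. Lemke's algorithm solves every positive extension of $(A,c)$, with every positive auxiliary vector, if and only if $(A,c)$ has no accessible exit.*

The criterion involves finitely many determinants and linear systems, though in general exponentially many. For sums $M+N$ there is a simpler statement. Put

$$H:=\{z\ge0\mid\langle c,z\rangle>0\}.$$

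**Theorem 2.1.** *Let $N$ be any $n\times n$-matrix and let $c\in\mathbf R^n$. Lemke's algorithm solves $(M+N,c)$ for every symmetric positive semi-definite $M$ and every $h>0$ if and only if*

(H1) *$\langle z,Nz\rangle\ge0$ for all $z\in H$, and*

(H2) *$H$ contains no homogeneous solution of $N$.*

Thus (4) remains sufficient when co-positivity is required only on $H$. The same is true of Evers' condition.

**Corollary 2.2.** *If $M$ is symmetric positive semi-definite, $N$ satisfies* (H1), *and* (3) *is solvable, then Lemke's algorithm solves $(M+N,c)$ for every $h>0$.*

We need three auxiliary propositions. The first uses the known orientation of complementary paths (Shapley [13], Eaves and Scarf [7], Todd [14]), which we rederive in a form that allows degeneracy. The idea of using orientation to discard rays goes back to Todd.

**Proposition 2.3.** *If Lemke's algorithm fails to solve $(A,c)$ for some $h>0$, then $(A,c)$ has an accessible exit.*

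**Proof.** In each step, the basic variables together with the entering variable consist of $\theta$ and one member of each pair $(z_i,w_i)$. Label the step by the set $\alpha$ of those $i$ for which this member is $z_i$. The descent of the initial ray has label $\emptyset$.

Consider the point where a step $\alpha$ ends and a step $\beta$ begins. There $\theta>0$, $z$ vanishes off $\alpha\cap\beta$, and $w$ vanishes on $\alpha\cup\beta$. Hence $z\in P_\alpha\cap P_\beta$, and all labels are accessible.

Let $L_\alpha$ have the columns of $A$ in the positions $\alpha$, and those of the identity elsewhere. With $\xi:=z-w$, a step $\alpha$ moves within the solutions of $L_\alpha\xi+\theta h=c$. The matrix $(L_\alpha,h)$ contains a basis up to signs, so it has rank $n$. Its kernel is therefore spanned by its vector of signed maximal minors,

$$\Delta(\alpha):=\big((\operatorname{adj}L_\alpha)h,\ -\det L_\alpha\big).$$

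We claim that the direction of the step in $(\xi,\theta)$ is a positive multiple of $\Delta(\alpha)$. This is true at the start, since $\Delta(\emptyset)=(h,-1)$.

Suppose that step $\alpha$ ends with $z_k$ or $w_k$ leaving the basis, and that $\beta$ is the next label. The leaving variable has a negative rate in the old direction, and its complement has a positive rate in the new one. This holds for steps of length zero as well. So $\xi_k$ has a non-zero rate of the same sign in both directions. By Cramer's rule, $\Delta(\alpha)_k$ is the determinant of $L_\alpha$ with column $k$ replaced by $h$. Since $L_\alpha$ and $L_\beta$ agree outside column $k$, we have $\Delta(\alpha)_k=\Delta(\beta)_k$. The claim follows by induction.

Now let $\alpha$ label the final ray, which starts at $(z^*,w^*,\theta^*)$ with $\theta^*>0$. Expand the determinants along the unit columns. After positive scaling, the rates $u$ of $z$ and $\rho$ of $\theta$ on the ray are

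$$u_\alpha=(\operatorname{adj}A_\alpha)h_\alpha,\qquad u_j=0\ \ (j\notin\alpha),\qquad \rho=-\det A_\alpha. \tag{5}$$

On a ray, $u\ge0$, $\rho\ge0$ and $Au+\rho h\ge0$. In particular $\alpha\ne\emptyset$. If $\rho>0$, then $A_\alpha u_\alpha=-\rho h_\alpha<0$, which gives (E1). If $\rho=0$, then $u\ne0$ and $Au\ge0$. Moreover, $c_\alpha=A_\alpha z^*_\alpha+\theta^*h_\alpha$ yields $(\operatorname{adj}A_\alpha)c_\alpha=\theta^*u_\alpha$, which gives (E2). $\square$

For the converse, we first steer the path to an exit by a non-linear perturbation, and then imitate the perturbation by extra variables. This plan is suggested by the theorem that an equilibrium of index $+1$ of a generic game can be made unique by adding strategies (von Schemde and von Stengel [12]; Govindan, Laraki and Pahl [9]). We do not use their results.

**Proposition 2.4.** *Suppose that $(A,c)$ has an accessible exit. Then there are $h>0$, $\eta>0$ and a continuous $g:\mathbf R^{n+1}_+\to\mathbf R^n_+$ with compact support that have the following property. If a connected set of points $(z,\theta)\ge0$ contains $(0,\theta)$ for all large $\theta$, and all its points satisfy*

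$$\big|\min\big(z,\ Az+\theta h-c+g(z,\theta)\big)\big|<\eta, \tag{6}$$

*then $\theta>0$ throughout that set.*

**Proof.** Let $\alpha$ be an accessible exit, and write $f(z,\theta):=Az+\theta h-c$. We construct a polygonal line $\Gamma$ from the initial ray to a secondary ray. We then choose $g$ so that (6) fails on the boundary of a tube around $\Gamma$.

*Step 1: the ray.* We find $h>0$ and a half-line $(z^*+\lambda u,\theta^*+\lambda\rho)$, $\lambda\ge0$, such that:

(i) $z^*_\alpha>0$, $z^*$ vanishes off $\alpha$, and $\theta^*>0$;

(ii) $u$ and $\rho$ satisfy (5), with $u\ge0$, $u\ne0$, $\rho\ge0$;

(iii) on the half-line $f_\alpha=0$, and each $f_j$ with $j\notin\alpha$ is positive and non-decreasing.

In case (E1) we may assume $v>0$. Take $h_\alpha:=-A_\alpha v$, so that (5) gives $u_\alpha=\rho v$. Take $z^*_\alpha:=A_\alpha^{-1}c_\alpha+\theta^*v$ with $\theta^*$ large.

In case (E2), the set $P_\alpha$ is non-empty and so contains a point $z^*$ with $z^*_\alpha>0$. Take $\theta^*:=1$ and $h_\alpha:=c_\alpha-A_\alpha z^*_\alpha$. Then (5) gives the vector $u$ of (E2).

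In both cases (iii) holds once the $h_j$ with $j\notin\alpha$ are large enough. Note that $z^*+\lambda u\in P_\alpha$ for all $\lambda\ge0$.

*Step 2: the first part of $\Gamma$.* Take a chain $\emptyset=\alpha_0,\dots,\alpha_m=\alpha$ and points $z^l\in P_{\alpha_{l-1}}\cap P_{\alpha_l}$. By moving $(z^*,\theta^*)$ along the half-line, we may assume $\langle e,z^*\rangle\ge\langle e,z^l\rangle$ for all $l$.

Let $\xi^0:=-e$. For $1\le l\le m$, let $\xi^l$ equal $z^l$ on $\alpha_{l-1}\cup\alpha_l$ and $-1$ elsewhere. Let $\xi^{m+1}=\xi^*$ equal $z^*$ on $\alpha$ and $-1$ elsewhere. Every point $\xi$ of the polygon through $\xi^0,\dots,\xi^{m+1}$ satisfies

$$(A\xi^+)_i<c_i\quad\text{whenever }\xi_i\ge0.$$

At the vertices this holds by definition. Both ends of the segment $[\xi^l,\xi^{l+1}]$ are non-negative on $\alpha_l$ and non-positive elsewhere. Hence $\xi^+$ is affine on the segment, and $\xi_i\ge0$ at an interior point forces $\xi_i\ge0$ at both ends. So the assertion holds on the whole segment.

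By compactness there are $\varepsilon,\mu>0$ such that, for $\xi$ on the polygon,

$$f_i(\xi^+,\theta)\le-\mu\quad\text{whenever }\xi_i\ge0\text{ and }0\le\theta\le5\varepsilon. \tag{7}$$

Parametrize the polygon by a continuous piecewise linear function $\xi(\theta)$, equal to $-e$ for $\theta\ge5\varepsilon$ and to $\xi^*$ for $\theta\le4\varepsilon$. Define

$$\Gamma_1:=\{(\xi(\theta)^+,\theta)\mid\theta\ge3\varepsilon\},\qquad \varphi^1(z,\theta):=z-\xi(\theta).$$

*Step 3: the second part of $\Gamma$.* Let $\Gamma_2$ run straight from $(z^*,3\varepsilon)$ to $(z^*,\varepsilon)$, then straight to $(z^*+u,\theta^*+\rho)$, and then along the half-line. Choose $K$ with $K\langle e,u\rangle>\theta^*+\rho$. The function

$$\tau(z,\theta):=K\langle e,z\rangle-\theta$$

then increases strictly along $\Gamma_2$. Put $t_0:=\tau(z^*,3\varepsilon)$ and $t_1:=\tau(z^*+u,\theta^*+\rho)$. Let $\gamma(t)$ be the point of $\Gamma_2$ with $\tau=t$, and let $\zeta(t)$ be its $z$-part. Extend this parametrization to $t\ge t_0-\varepsilon$ by means of the segment from $(z^*,4\varepsilon)$ to $(z^*,3\varepsilon)$, which lies in $\Gamma_1$.

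With $R:=A+Khe'$ we have

$$f(z,\theta)=R(z-\zeta(t))+f(\gamma(t)),\qquad t=\tau(z,\theta). \tag{8}$$

By (5),

$$\det R_\alpha=\det A_\alpha+K\langle e,(\operatorname{adj}A_\alpha)h_\alpha\rangle=K\langle e,u\rangle-\rho>0.$$

The matrices of a given order with positive determinant form a path-connected set. Hence there is a continuous family of $n\times n$-matrices $R(t)$ with $\det R(t)_\alpha>0$, equal to $I$ for $t\le t_0+\varepsilon$ and to $R$ for $t\ge t_0+2\varepsilon$.

Choose also a continuous vector $\omega(t)$, zero on $\alpha$ and positive elsewhere, equal to $(\xi^*)^-$ for $t\le t_0+\varepsilon$ and to $f(\gamma(t))$ for $t\ge t_1$. By (iii) this is possible, and the components off $\alpha$ are bounded away from zero. Near $\Gamma_2$ define

$$\varphi^2(z,\theta):=R(t)(z-\zeta(t))+\omega(t),\qquad t=\tau(z,\theta).$$

The lines $\Gamma_1$ and $\Gamma_2$ meet only at $(z^*,3\varepsilon)$, because every other point of $\Gamma_2$ has $\theta<3\varepsilon$ or $\langle e,z\rangle>\langle e,z^*\rangle$. Their unbounded ends diverge, since $u\ne0$. Near the common point, $\varphi^1=\varphi^2=z-\xi^*$.

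Let $\Gamma:=\Gamma_1\cup\Gamma_2$, and let $V$ be the set of points of $\mathbf R^{n+1}_+$ within distance $2\delta$ of $\Gamma$. For small $\delta\in(0,\varepsilon/2)$, the maps $\varphi^1$ and $\varphi^2$ combine to a continuous map $\varphi$ on $V$. Put $\psi:=\max(f,\varphi)$.

*Step 4: the tube.* We show that, for small $\delta$, there is $\kappa>0$ with

$$|\min(z,\psi(z,\theta))|\ge\kappa\operatorname{dist}((z,\theta),\Gamma)\quad\text{on }V. \tag{9}$$

Within $2\delta$ of $\Gamma_1$ we have $|z-\xi(\theta)^+|=O(\delta)$, uniformly. If $\xi_i(\theta)\ge0$, then (7) gives $\psi_i=z_i-\xi_i(\theta)\le z_i$. If $\xi_i(\theta)<0$, then $\psi_i\ge\varphi_i>z_i$. Thus $\min(z,\psi)=z-\xi(\theta)^+$. Since $(\xi(\theta)^+,\theta)\in\Gamma$, inequality (9) holds here with $\kappa=1$.

Within $2\delta$ of $\Gamma_2$ we have $|z-\zeta(t)|=O(\delta)$, uniformly, where $t=\tau(z,\theta)$. For $j\notin\alpha$, the lower bound on $\omega_j$ gives $\psi_j\ge\varphi_j>z_j$.

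On $\alpha$ we have $\psi_\alpha=\varphi_\alpha$. For $t\le t_0+2\varepsilon$ this follows from (7). For larger $t$, (8) gives $f_\alpha-\varphi_\alpha=f_\alpha(\gamma(t))$. This is non-positive, because $f_\alpha$ is affine, negative at $(z^*,\varepsilon)$, and zero on the half-line. Also $\varphi_\alpha<z_\alpha$, because $\varphi_\alpha=O(\delta)$ and $\zeta(t)_\alpha\ge z^*_\alpha>0$. Therefore

$$\min(z,\psi)=T(t)(z-\zeta(t)),$$

where $T(t)$ has the rows of $R(t)$ in the positions $\alpha$, and those of $I$ elsewhere. These matrices form a compact set, and $\det T(t)=\det R(t)_\alpha>0$. So their inverses are bounded. The distance from $(z,\theta)$ to $\gamma(t)$ is at most $(1+K\sqrt n)|z-\zeta(t)|$, and (9) follows.

Outside a bounded part of $V$ we have $\psi=f$. Indeed, $f\ge z+e=\varphi$ far out along $\Gamma_1$, and $f=\varphi$ near $\Gamma_2$ for $t\ge t_1$. Let $\chi$ be a continuous function with values in $[0,1]$, equal to $1$ within distance $\delta$ of $\Gamma$ and to $0$ at distance $2\delta$ or more. Set $g:=\chi\cdot(\psi-f)$ on $V$, $g:=0$ elsewhere, and $\eta:=\kappa\delta$. Then $g$ is continuous, non-negative and compactly supported.

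By (9), no point at distance exactly $\delta$ from $\Gamma$ satisfies (6). A connected set as in the statement meets $\Gamma$, so it stays within distance $\delta$ of $\Gamma$. Since $\theta\ge\varepsilon$ on $\Gamma$, we have $\theta>0$ on that set. $\square$

**Proposition 2.5.** *Let $g:\mathbf R^{n+1}_+\to\mathbf R^n_+$ be continuous with compact support, and let $\eta>0$. Then there are matrices $B,C,D$ with positive entries, and vectors $h^\circ>0$ and $d$, such that*

$$s=Cz+Dy+\theta h^\circ-d,\qquad z,\theta,y,s\ge0,\quad\langle y,s\rangle=0 \tag{10}$$

*implies $|By-g(z,\theta)|<\eta$.*

**Proof.** Write $x=(z,\theta)$. Choose $a>0$ such that $g(x)=0$ whenever some coordinate of $x$ is at least $a$. Take a regular grid in the cube $[0,a]^{n+1}$ that includes the corners. Make it so fine that $|g(p)-g(x)|<\eta/3$ whenever $x\ge0$ and $p$ is a grid point nearest to $x$. This is possible by uniform continuity, because for $x$ outside the cube both values are zero. For each grid point $p$, choose a vector $g_p>0$ with $|g_p-g(p)|<\eta/3$.

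For a constant $b>0$, put

$$\ell_p(x):=b-(2a+1)\langle e,x\rangle+|x|^2-|x-p|^2.$$

This function is affine in $x$. Its linear coefficients are negative, and its constant term is at most $b$. Introduce one variable $y_p$ for each grid point, and define

$$s_p:=\langle e,y\rangle-\ell_p(x),\qquad By:=b^{-1}\sum_p y_pg_p.$$

These data have the required signs; $D$ is the matrix of ones.

If (10) holds, then $S:=\langle e,y\rangle$ equals $\max(0,\max_p\ell_p(x))$, so $0\le S\le b$. Moreover, $y_p>0$ only if $p$ maximizes $\ell_p(x)$, that is, only if $p$ is nearest to $x$. Hence

$$|By-(S/b)g(x)|\le2\eta/3.$$

As $b\to\infty$, $S/b$ tends to $1$ uniformly on the cube, and $g$ vanishes outside the cube. For large $b$ we therefore have $(1-S/b)|g(x)|<\eta/3$ for all $x\ge0$. $\square$

**Proof of Theorem 2.0.** Suppose that the algorithm fails on a positive extension. By Proposition 2.3, the extension has an accessible exit $\beta$. Under either (E1) or (E2), the corresponding principal submatrix maps some non-zero non-negative vector to a non-positive vector. The added rows are positive, so $\beta$ contains no added index. Hence $\beta$ is an exit of $(A,c)$.

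If $(z,y)$ lies in a set $P_\alpha$ of the extension, then $z$ lies in the set $P_{\alpha\cap\{1,\dots,n\}}$ of $(A,c)$, because $By\ge0$. Deleting the added indices from a chain therefore shows that $\beta$ is accessible for $(A,c)$.

Conversely, suppose that $(A,c)$ has an accessible exit. Take $h,g,\eta$ from Proposition 2.4, and form the extension given by Proposition 2.5, with auxiliary vector $(h,h^\circ)$. Each of its ac-solutions satisfies (10) and

$$\min(z,\ Az+By+\theta h-c)=0.$$

Since $|By-g(z,\theta)|<\eta$, it satisfies (6). The path of the algorithm, with the initial ray included, projects to a connected set of points $(z,\theta)$. By Proposition 2.4 it never reaches $\theta=0$, however ties are broken. $\square$

The next proof confines the path by a barrier. Barriers of this general kind are familiar from Eaves [6]. Here the barrier is the hyperplane $\langle c,z\rangle=0$.

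**Proof of Theorem 2.1.** Assume (H1) and (H2), and put $A:=M+N$. Then $A$ satisfies (H1). A homogeneous solution $u\in H$ of $A$ would have $\langle u,Mu\rangle=0$, hence $Mu=0$, and would be a homogeneous solution of $N$. So $A$ satisfies (H2) as well.

We show, by induction along a chain, that $P_\alpha\subseteq H\cup\{0\}$ for every accessible $\alpha$. This is clear for $P_\emptyset=\{0\}$. Suppose that it holds for $\alpha$, and let $z^0\in P_\alpha\cap P_\beta$. If $z^0=0$, then $c_\beta>0$, and the assertion holds for $\beta$.

Otherwise $z^0\in H$. Suppose that the convex set $P_\beta\setminus\{0\}$ is not contained in $H$. Then it contains a point $z$ of the closure of $H$ with $\langle c,z\rangle=0$. By (H1) and the definition of $P_\beta$,

$$0\le\langle z,Az\rangle<\langle z,c\rangle=0,$$

which is impossible. This completes the induction.

Now suppose that $\alpha$ is an accessible exit. Let $u$ be the vector of (E2), or the vector $v$ of (E1) extended by zeros. In both cases $u\ge0$, $u\ne0$ and $(Au)_\alpha\le0$. For $z\in P_\alpha$ and $\lambda>0$ we have $z+\lambda u\in P_\alpha\setminus\{0\}\subseteq H$, and so

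$$0\le\langle z+\lambda u,A(z+\lambda u)\rangle\le\langle z+\lambda u,Az\rangle.$$

Letting $\lambda\to\infty$ gives $0\le\langle u,Az\rangle<\langle u,c\rangle$. Thus $u\in H$. This contradicts (H1) in case (E1), and (H2) in case (E2). By Theorem 2.0, the algorithm solves $(A,c)$.

For necessity, suppose first that $\langle z,Nz\rangle<0$ for some $z\in H$. Put $v:=-N'z$ and $M:=vv'/\langle v,z\rangle$. Then $M$ is symmetric positive semi-definite and $(M+N)'z=0$. Since $\langle c,z\rangle>0$, even the inequality $(M+N)x\ge c$ has no solution.

Suppose next that (H1) holds and that $u\in H$ is a homogeneous solution of $N$, with $|u|=1$ and support $\sigma$. Then $(Nu)_\sigma=0$. By (H1), $u$ is a local minimizer of $\langle z,Nz\rangle$ among the vectors supported in $\sigma$. Hence $(N'u)_\sigma=0$ too. Take

$$M:=(1+\|N\|)(I-uu'),\qquad A:=M+N,\qquad h_\sigma:=e,$$

where $\|\cdot\|$ is the operator norm. Then $Au\ge0$ and $(Au)_\sigma=(A'u)_\sigma=0$.

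Consider any ac-solution with $z$ supported in $\sigma$. Write $z=\lambda u+v$, where $\lambda=\langle u,z\rangle\ge0$ and $\langle u,v\rangle=0$. From $0\le\langle u,w\rangle=\langle u,\theta h-c\rangle$ we obtain

$$\theta\ge\theta_1:=\langle u,c\rangle/\langle u,e\rangle>0,$$

and also

$$|v|^2\le\langle v,Av\rangle=\langle z,Az\rangle=\langle z,c-\theta h\rangle\le\langle v,c-\theta h\rangle.$$

Thus $|v|\le|c|+\theta\sqrt n$. For $j\notin\sigma$ it follows that

$$w_j\ge\theta h_j-|c|-\|A\|\,(|c|+\theta\sqrt n).$$

Choose these $h_j$ so large that the right-hand side is positive for all $\theta\ge\theta_1$. Then no $w_j$ with $j\notin\sigma$ ever leaves the basis. So $z$ remains supported in $\sigma$, and $\theta\ge\theta_1$ along the whole path. $\square$

**Proof of Corollary 2.2.** The matrix $M+N$ satisfies (H1). A homogeneous solution $u\in H$ of this matrix would have $Mu=0$ and $Nu\ge0$. Then (3) would give

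$$\langle c,u\rangle\le\langle x,Mu\rangle-\langle y,Nu\rangle\le0,$$

a contradiction. Now apply Theorem 2.1 with $M+N$ in place of $N$. $\square$

Condition (H1) holds if $N+N'\ge cb'+bc'$ entrywise for some vector $b\ge0$. Together with (3), this is a single linear system in $(x,y,b)$. The test $N+N'\ge0$ used in [8] is the case $b=0$.

The hypotheses of Theorem 2.1 do not exclude secondary rays. For example, let

$$N=\begin{pmatrix}1&2\\-2&-1\end{pmatrix},\qquad c=(1,-1).$$

Here $\langle z,Nz\rangle=\langle c,z\rangle\langle e,z\rangle>0$ on $H$, so (H1) and (H2) hold. Yet for every $h>0$, the points $z=(0,1+\theta h_2)$ with $\theta\ge1$ form a secondary ray of $(N,c)$.

On the other hand, Step 1 of Proposition 2.4 turns an accessible exit into a secondary ray for some $h>0$. So every condition that excludes secondary rays for all $h>0$ implies the criterion of Theorem 2.0.

## 3. Co-positive and semi-monotone problems

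A matrix $A$ is *semi-monotone* if there are no $\alpha\neq\emptyset$ and $v\ge0$ with $A_\alpha v<0$. Co-positive matrices are semi-monotone, and both classes are closed under positive extension. For these matrices the chains can be eliminated from the criterion.

**Corollary 3.0.** *Let $A$ be semi-monotone. Lemke's algorithm solves every positive extension of $(A,c)$, with every positive auxiliary vector, if and only if the system*

$$A_\alpha'y\ge0,\qquad\langle c_\alpha,y\rangle\le0,\qquad y\ge0,\quad y\ne0 \tag{11}$$

*is solvable for each $\alpha$ that satisfies* (E2).

**Proof.** Case (E1) cannot occur. By Motzkin's theorem of the alternative, (11) is solvable exactly when $P_\alpha=\emptyset$. It remains to show that a non-empty $\alpha$ is accessible whenever $P_\alpha\ne\emptyset$.

The transpose of a semi-monotone matrix is semi-monotone [4, Section 3.9]. By Ville's theorem of the alternative, there is therefore $v\ge0$, $v\ne0$, supported in $\alpha$, with $(Av)_\alpha\ge0$. Given $z\in P_\alpha$, take the largest $\lambda$ with $z-\lambda v\ge0$. Then $z-\lambda v\in P_\alpha\cap P_{\alpha\setminus\{i\}}$ for some $i\in\alpha$. Induction on the size of $\alpha$ completes the proof. $\square$

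For co-positive $A$, the vector $u$ of (E2) minimizes $\langle z,Az\rangle$ over $z\ge0$. Hence $(A+A')u\ge0$, and so $A_\alpha'u_\alpha\ge0$. Under (4), system (11) is thus solved by the particular choice $y=u_\alpha$. The next example shows that Corollary 3.0 is strictly stronger, even for the matrices considered by Evers.

**Example 3.1.** Let

$$A=\begin{pmatrix}0&0&2&1\\0&0&1&2\\2&-1&1&0\\-1&2&0&1\end{pmatrix},\qquad\langle z,Az\rangle=4z_1z_3+4z_2z_4+z_3^2+z_4^2.$$

The homogeneous solutions form the cone generated by $(1,2,0,0)$ and $(2,1,0,0)$. So (4) requires $c_1+2c_2\le0$ and $2c_1+c_2\le0$.

A set satisfying (E2) must contain $1$ and $2$, and cannot contain both $3$ and $4$. Since $\operatorname{adj}A_{\{1,2\}}=0$, only $\{1,2,3\}$ and $\{1,2,4\}$ remain. They give

$$u=(c_1-2c_2)(1,2,0,0)\quad\text{and}\quad u=(c_2-2c_1)(2,1,0,0).$$

For either set, $P_\alpha\ne\emptyset$ exactly when $c_1,c_2>0$. So Corollary 3.0 guarantees success for every $c$ outside the two wedges $c_1>2c_2>0$ and $c_2>2c_1>0$.

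In particular it applies to $c=(1,1,0,0)$, although $\langle c,u\rangle>0$ for every non-zero homogeneous solution $u$. This problem has a secondary ray for every $h>0$. By symmetry we may assume $h_1\le h_2$, and the ray is then

$$\theta=\frac1{2h_2-h_1},\qquad z_1\ge0,\qquad z_3=1-\theta h_2,\qquad z_2=2z_1+z_3+\theta h_3,\qquad z_4=0.$$

**Example 3.2.** The extensions cannot be omitted from Theorem 2.0, even for co-positive matrices. With $J$ the $3\times3$-matrix of ones, let

$$A=\begin{pmatrix}0&6J-3I\\2J-5I&0\end{pmatrix},\qquad c=(1,1,1,0,0,0).$$

Then $A+A'\ge0$. The set $\alpha=\{1,\dots,5\}$ satisfies (E2) with $u=45\,(2,2,1,0,0,0)$. It is accessible by the proof of Corollary 3.0, since $(1,1,0,0,0,0)\in P_\alpha$. Hence the algorithm fails on some positive extension.

Nevertheless, it solves $(A,c)$ itself for every $h>0$. By symmetry we may assume that $w_1$ leaves first. Then $z_1$ enters, $w_4$ leaves, and $z_4$ enters. During this last step,

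$$3z_4=1-\theta h_1,\qquad 3z_1=\theta h_4,$$

$$w_k=1+\theta(h_k-2h_1)\ \ (k=2,3),\qquad w_k=2z_1+\theta h_k\ \ (k=5,6).$$

All these values are non-negative at $\theta=0$, so the step reaches $\theta=0$.

## 4. Invariant solutions of multi-period programs

In [8, Section 5], the invariant optimal solutions of a concave quadratic multi-period program are defined as the solutions of (1) with

$$A=\begin{pmatrix}Q&(F-\pi G)'\\-(F-G)&0\end{pmatrix},\qquad c=(p,-r),\qquad z=(x,u).$$

Here $Q$ is symmetric positive semi-definite, $\pi$ is the discount factor, and $F,G$ are the matrices called $A,B$ in that paper. Evers obtains co-positivity from $0<\pi\le1$ and $G\ge0$. We have

$$\langle z,Az\rangle=\langle x,Qx\rangle+(1-\pi)\langle u,Gx\rangle,$$

so co-positivity is lost, whatever $Q$ is, as soon as $(1-\pi)G$ has a negative entry. Theorem 2.1 allows the curvature of the objective to compensate for such entries.

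**Corollary 4.0.** *Let $Q$ be symmetric positive semi-definite and let $r>0$. Suppose that*

(i) *$r_k\langle x,Qx\rangle+(1-\pi)\langle p,x\rangle(Gx)_k\ge0$ for all $k$ and all $x\ge0$ with $\langle p,x\rangle>0$;*

(ii) *no $x\ge0$ satisfies $Qx=0$, $(F-G)x\le0$ and $\langle p,x\rangle>0$.*

*Then Lemke's algorithm finds an invariant optimal solution for every $h>0$.*

**Proof.** Let $z=(x,u)\in H$, so that $\langle p,x\rangle>\langle r,u\rangle\ge0$. Multiply (i) by $u_k/\langle p,x\rangle$ and sum over $k$. This gives

$$\langle z,Az\rangle\ge\Big(1-\frac{\langle r,u\rangle}{\langle p,x\rangle}\Big)\langle x,Qx\rangle\ge0,$$

which is (H1). If $z$ is also a homogeneous solution, then $Qx=0$ and $(F-G)x\le0$, contrary to (ii). So (H2) holds, and Theorem 2.1 applies. $\square$

Condition (i) holds whenever $\pi\le1$ and $G\ge0$. If $Q$ is positive definite with least eigenvalue $\mu$, both conditions hold as soon as $|1-\pi|\,|p|\,|G_k|\le\mu r_k$ for every row $G_k$ of $G$. For positive definite $Q$ and $r>0$, the corollary therefore covers matrices $G$ of any sign pattern, for all $\pi$ in an interval around $1$.
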